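# Adaptive Control under Arbitrary Noise Spectra: Minimax Regret and Scaling Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning to control a linear system should be easier when most directions of the state receive little noise. Existing guarantees reflect this only in part, since they grow polynomially with the state dimension or with the trace of the noise covariance. We determine how the minimax regret of the online linear quadratic regulator depends on the whole noise spectrum. If the noise eigenvalues are bounded by $1=\sigma_1\ge\sigma_2\ge\cdots$ and the number of inputs is fixed, the regret over $T$ rounds is
$$\min\Big\{T,\ \|\sigma\|_2\sqrt T+\min_{k\ge0}\,(k+T\sigma_{k+1})\Big\}$$
up to logarithmic factors, uniformly over spectra and horizons. The trace enters only through a logarithm. Our algorithm learns a state representation from a Gram matrix whose central band has been deleted, and it works even when the dynamics cannot be estimated in norm. For power-law spectra, the result gives a scaling law with transitions at decay exponents $1$ and $1/2$.

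## 1 Introduction

Control problems that come from discretized physical fields or rich sensors have few actuators and very many state variables. The standard model for learning to control is the online linear quadratic regulator (LQR), where regret $\sqrt T$ is achievable in any fixed dimension (Abbasi-Yadkori and Szepesvári, 2011; Mania et al., 2019). For $d$ states, $m$ inputs and isotropic noise, Simchowitz and Foster (2020) obtained regret $\tilde O(m\sqrt{dT}+d^2)$ and showed that the first term is necessary. Recent work classifies the rates in $T$ over fixed finite-dimensional families (Liu, 2026).

These results say little when $d$ is comparable to the horizon or larger. Perdomo et al. (2021) asked which measure of complexity should then replace the dimension. They gave the first dimension-free bounds, which depend on the eigenvalue decay of the noise covariance and grow at least linearly with its trace. Their upper and lower bounds differ polynomially, both in the trace and in $T$. We answer their question for any fixed number of inputs, up to logarithmic factors.

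**Proposed framework.** We fix an envelope $\sigma$ for the noise eigenvalues and consider all systems that respect it. The learner knows neither the dynamics nor the noise covariance. As usual, it is given a stabilizing controller. We seek bounds that are uniform in $\sigma$ and $T$, so the trace may be far larger than the horizon.

This regime is difficult because an observed state consists almost entirely of weak noise spread over many directions. The natural estimates of the dynamics then have errors much larger than the dynamics themselves. However, the weak noise at well-separated times is nearly orthogonal. Inner products between distant states therefore reveal the low-dimensional part of the trajectory that matters for control.

**Sharpness of analysis.** The regret is governed by
$$\Gamma=\Gamma_T(\sigma):=\|\sigma\|_2\sqrt T+\min_{k\ge0}\,(k+T\sigma_{k+1}).\tag{1}$$
Either term can dominate. For instance, let $\sigma_j=j^{-3/4}$ in dimension $d=T^4$. The trace is of order $T$, so even a bound of order $\sqrt{T\cdot\text{trace}}$ would be vacuous. The minimax regret is $\tilde\Theta(T^{4/7})$.

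**Our contributions.** We give an algorithm with regret $\tilde O(m\min\{T,\Gamma\})$ and prove a lower bound $\Omega(\min\{T,\Gamma\})$ for every envelope. The upper bound rests on a spectral compression of the state that remains valid in closed loop. The lower bound identifies an obstacle absent from isotropic models: a direction that matters for control can hide among many much weaker ones.

## 2 Framework: Online LQR with a spectral envelope

States lie in $\ell_2(\mathbb N)$, which covers every finite dimension by padding with zeros. Inputs lie in $\mathbb R^m$. Starting from $x_1=0$,
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\overset{\text{iid}}{\sim}\mathcal N(0,\Sigma).$$
The learner observes $x_t$, chooses $u_t$ and pays $\langle x_t,Qx_t\rangle+\langle u_t,Ru_t\rangle$. Fix $\kappa\ge4$ and a summable sequence $1=\sigma_1\ge\sigma_2\ge\dots\ge0$.

**Assumption 1 (System class).** The $j$th largest eigenvalue of $\Sigma$ is at most $\sigma_j$. Moreover $I\preceq Q\preceq\kappa I$, $I\preceq R\preceq\kappa I$ and $\|B\|\le\kappa$. A controller $K_0$ satisfies $\|K_0\|\le\kappa$ and $\|(A+BK_0)^j\|\le\kappa(1-1/\kappa)^j$ for all $j\ge0$.

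The learner knows $Q,R,K_0,\kappa,\sigma$ and $T\ge3$. It does not know $A$, $B$ or $\Sigma$.

**Problem statement.** The regret $\mathrm{Reg}_T$ is the learner's expected cost over $T$ rounds, minus the least expected cost of a causal policy that knows the system. Let $\mathfrak R_T(\sigma)$ be its minimax value under Assumption 1.

Our upper bound also holds against the customary benchmark, which is $T$ times the optimal average cost. We avoid that benchmark because it credits the learner with a start-up transient of order $\operatorname{tr}\Sigma$.

**Representation by filters.** A filter $F=(F_j)_{j\ge0}$ acts on sequences by $(Fv)_t=\sum_jF_jv_{t-j}$, where sequences vanish at times $t\le0$. Put $A_0=A+BK_0$ and $v_t=u_t-K_0x_t$. Then
$$x=x^0+Gv,\qquad G_0=0,\quad G_j=A_0^{j-1}B,$$
where $x^0$ is the trajectory under $v=0$. The cost of round $t$ is $\|z_t\|^2$, with
$$z_t=(Q^{1/2}x_t,R^{1/2}u_t)=C_xx_t+C_vv_t$$
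for known operators $C_x,C_v$. For all $x$ and $v$ we have $\|C_xx+C_vv\|^2\ge\alpha\|v\|^2$, where $\alpha=1/(1+\kappa^2)$.

Throughout, $c$ and $\lesssim$ stand for constants depending only on $\kappa$, and $^\top$ denotes the adjoint.

## 3 Algorithm: Control via hollowed Gram matrices

Algorithm 1 has three stages. It (i) probes the actuators, (ii) compresses the state, and (iii) learns a controller on the compressed state. For a matrix $M$ indexed by times, let $\mathcal H(M)$ be $M$ with all entries $|s-t|\le h$ set to zero.

> **Algorithm 1: Control via hollowed Gram matrices**
>
> **Input:** lag $h$, amplitude $b$, threshold $\rho$, repetitions $n$, step size $\eta$.
>
> **Probe.** A *sweep* consists of $n$ blocks of $h+1$ rounds for each coordinate $l\le m$. A block plays $v=be_l$ in its first round and $v=0$ afterwards. A sweep thus lasts $T_p=nm(h+1)$ rounds.
>
> Run one sweep, play $v=0$ for $h$ rounds, run a second sweep, and play $v=0$ through round $T_0=4T_p+8h^2$. For $1\le j\le h$, set
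> $$\hat G_je_l=\frac1{nb}\sum_t x_{t+j},$$
> summing over the starting times of the blocks for $l$ in the first sweep. Set $\hat G_j=0$ for other $j$. Let $\hat Z_0=C_v$ and $\hat Z_j=C_x\hat G_j$ for $j\ge1$.
>
> **For** each epoch $(T_i,\min\{2T_i,T\}]$, where $T_i=2^iT_0$ and $i\ge0$:
>
> **Compress.** Let $X$ have rows $x_s^\top$ for $s\in S_i=(T_p+h,\,T_i-3h^2]$. Let $U,\Lambda$ collect the eigenvectors and eigenvalues of $\mathcal H(XX^\top)$ with eigenvalue at least $2\rho$. Set $\Phi=\Lambda^{-1/2}U^\top X$.
>
> **Control.** With $y=x-\hat Gv$, form the features $\phi_t=(\Phi y_{t-j})_{0\le j<2h^2}$. Compute $p_t$ by (2), and let $v_t$ be its projection onto the ball of radius $b$.

**Controller learning via online least squares.** Write $s\prec t$ if $s<t$ lies in the same epoch as $t$ and $s\equiv t \pmod{h+1}$. We use the forecaster of Vovk (2001) and Azoury and Warmuth (2001):
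$$p_t=\Big(\sum_{s\prec t}\tau_s\phi_s^\top\Big)\Big(I+\phi_t\phi_t^\top+\sum_{s\prec t}\phi_s\phi_s^\top\Big)^{-1}\phi_t.\tag{2}$$
Its targets are gradient steps on the total cost:
$$g_s=\sum_{j=0}^h\hat Z_j^\top z_{s+j},\qquad \tilde g_s=g_s+\|g_s\|o_s,\qquad \tau_s=v_s-\eta\tilde g_s.\tag{3}$$
Here $o_s$ is the unit vector along $p_s-v_s$, or zero if $p_s=v_s$. The target $\tau_s$ is available after round $s+h$, in time for its first use.

Feeding back the residual $y$ is the disturbance-response parametrization of Simchowitz et al. (2020). The use of cost curvature to absorb model errors follows that paper and Simchowitz (2020). Interleaving forecasters to handle delay is due to Weinberger and Ordentlich (2002), and the correction $\tilde g_s$ is adapted from Cutkosky and Orabona (2018).

**Compression bound for a fixed training set.** Deleting the diagonal of a Gram matrix is a known way to debias spectral methods for independent samples (Koltchinskii and Giné, 2000; Abbe et al., 2022). Our samples depend on earlier compressions through the controller, so we need a deterministic guarantee.

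**Proposition 1 (Compression).** *Let $\Pi$ be an orthogonal projector with $\|\mathcal H(XX^\top)-X\Pi X^\top\|\le\rho$. Let $\Psi$ be the pseudoinverse of $\Phi\Pi$, and let $P=\Psi\Phi\Pi$ be the projector onto the row space of $\Phi\Pi$. Then $\Phi$ has at most $\operatorname{rank}\Pi$ rows, $\|\Psi\|\le\sqrt2$, and*
$$\|X(\Pi-P)\|^2\le3\rho.$$

The proof is in Appendix B. We apply the proposition to an unknown subspace that contains the responses to the strong noise directions and to the inputs. Outside this subspace the trajectory is essentially independent of the controls. A single concentration event therefore verifies the hypothesis in every epoch.

## 4 Parameter selection and statistical guarantees

### 4.1 Warm-up: one signal in a flat background

An informal calculation explains why $\|\sigma\|_2$ appears in (1). Suppose that a signal of variance $\mu$ lies along an unknown unit vector, in a background of $d$ coordinates of variance $\lambda$ each. Over $T$ rounds, the signal contributes an eigenvalue $T\mu$ to the Gram matrix.

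The background contributes about $d\lambda$ to each diagonal entry. Its off-diagonal part has norm only about $\lambda\sqrt{dT}+T\lambda$. After hollowing, and for $d\ge T$, the signal is visible once $T\mu$ exceeds $\sqrt{d\lambda^2}\sqrt T$. Ignoring a weaker signal costs at most about that much regret.

### 4.2 General spectra

For sufficiently large constants $c_1,\dots,c_4$, chosen in this order and depending only on $\kappa$, take
$$h=\lceil c_1\log(T\|\sigma\|_1)\rceil,\quad b=c_2\sqrt{mh},\quad \rho=c_3h^2\Gamma,\quad n=\lceil c_4h^3\rho/b^2\rceil,\quad \eta=8/\alpha.\tag{4}$$
If $\Gamma\ge T$ or $T_0\ge T$, the algorithm plays $v=0$ throughout.

**Theorem 1 (Regret bound for general spectra).** *Let $m\le\sqrt T$. Under Assumption 1, Algorithm 1 with parameters (4) satisfies*
$$\mathrm{Reg}_T\le c\,m\,\log^7(T\|\sigma\|_1)\,\min\{T,\Gamma_T(\sigma)\}.$$

The proof, given in Appendix B, has to resolve a circularity. The compression is trained on the learner's trajectory, but it must represent the optimal trajectory. The two differ only by a response to inputs, and the second sweep forces the compression to capture such responses up to a small relative error. Past mistakes therefore re-enter the bound with a coefficient smaller than one.

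**Theorem 2 (Lower bound for general spectra).** *There is an absolute constant $c_0>0$ such that, for every envelope $\sigma$, every $m\ge1$ and every $T\ge3$,*
$$\mathfrak R_T(\sigma)\ge c_0\min\{T,\Gamma_T(\sigma)\}.$$

Appendix C uses three families of systems. An unknown row of $A$ gives the second term of (1). An unknown actuator gives the first term when large eigenvalues carry most of $\|\sigma\|_2^2$. A hidden signal direction gives it when small eigenvalues do.

### 4.3 Comparison with certainty equivalence

The closest result is that of Perdomo et al. (2021), who analyze ridge regression followed by certainty equivalence. Their bound involves the Hilbert–Schmidt norm of $A$. It also needs either initial estimates that are accurate in operator norm or an alignment condition. Theorem 1 needs none of these, and it reduces the dependence on the trace from polynomial to logarithmic.

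Their guarantees hold with high probability and track the system norms explicitly. Ours hold in expectation and leave the dependence on $\kappa$ implicit.

## 5 Bounds for power-law spectra

Let $\sigma_j=j^{-\beta}$ for $j\le d$ and $\sigma_j=0$ afterwards. Then $\|\sigma\|_2=\tilde\Theta(d^{(1/2-\beta)_+})$, and the second term of (1) is of order $\min\{d,T^{1/(1+\beta)}\}$. Substituting into Theorems 1 and 2 gives the following.

**Corollary 1 (Scaling law).** *For fixed $m$, $\kappa$ and $\beta\ge0$, up to factors polylogarithmic in $dT$,*
$$\mathfrak R_T(\sigma)\asymp\min\Big\{T,\ d^{(1/2-\beta)_+}\sqrt T+\min\{d,T^{1/(1+\beta)}\}\Big\}.$$
*For $\beta>1$ the logarithms involve only $T$, and $d=\infty$ is allowed.*

| Decay | Earlier upper bound | Minimax regret |
|---|---|---|
| $\beta=0$ | $\sqrt{dT}+d^2$ for $\Sigma=I$ (Simchowitz and Foster, 2020) | $\sqrt{dT}$ |
| $0<\beta<\frac12$ | at least $d^{1-\beta}\sqrt T$ (Perdomo et al., 2021) | $d^{1/2-\beta}\sqrt T+\min\{d,T^{1/(1+\beta)}\}$ |
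| $\frac12\le\beta\le1$ | at least $d^{1-\beta}\sqrt T$ (Perdomo et al., 2021) | $\sqrt T+\min\{d,T^{1/(1+\beta)}\}$ |
| $\beta>1$ | $T^{\frac12+\frac1{2\beta}+o(1)}$ (Perdomo et al., 2021) | $\sqrt T$ |

*Table 1. Rates for fixed $m$, capped at $T$ and with logarithms omitted. Polynomial dependence on the dimension disappears at $\beta=1/2$, although the trace grows polynomially for every $\beta<1$.*

## 6 Discussion

For a fixed number of inputs, the quantity (1) characterizes the regret of online LQR up to logarithms. The factor $m$ in Theorem 1 is necessary for isotropic noise and large $T$ (Simchowitz and Foster, 2020), but we do not determine the joint dependence on $m$ and a general envelope. We also leave open whether some logarithmic dependence on the trace is necessary. Finally, our third lower bound uses the fact that $\Sigma$ is unknown, and the answer may be smaller for some spectra when $\Sigma$ is given.

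## References

- Y. Abbasi-Yadkori and C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. COLT, 2011.
- E. Abbe, J. Fan and K. Wang. An $\ell_p$ theory of PCA and spectral clustering. *Annals of Statistics*, 2022.
- K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 2005.
- A. Cassel, A. Cohen and T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. ICML, 2020.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli*, 2000.
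- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.
- Z. Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739, 2026.
- H. Mania, S. Tu and B. Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS, 2019.
- J. Perdomo, M. Simchowitz, A. Agarwal and P. Bartlett. Towards a dimension-free understanding of adaptive linear control. COLT, 2021.
- M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. NeurIPS, 2020.
- M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. ICML, 2020.
- M. Simchowitz, K. Singh and E. Hazan. Improper learning for non-stochastic control. COLT, 2020.
- V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.
- M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.
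- J. Zabczyk. Remarks on the control of discrete-time distributed parameter systems. *SIAM Journal on Control*, 1974.

## A Technical details for the framework

Norms and inner products of sequences are those of $\ell_2$ over time. For a filter, put $\|F\|_1=\sum_j\|F_j\|$. This norm is submultiplicative, and $\|Fv\|\le\|F\|_1\|v\|$. Let $Z_0=C_v$ and $Z_j=C_xG_j$ for $j\ge1$, so that $z=C_xx^0+Zv$. Let $\mathcal F_t$ be generated by $w_1,\dots,w_{t-1}$ and any internal randomness of the policy.

### A.1 The optimal feedback

The Riccati equation has a solution $P_*\succeq0$ dominated by the cost operator of $K_0$, so $\|P_*\|\lesssim1$ (Zabczyk, 1974; Perdomo et al., 2021, Section 2). Let $K_*$ be the associated gain and $L=K_*-K_0$. With $x_+=A_0x+Bv$, the equation states that
$$\|C_xx+C_vv\|^2+\langle x_+,P_*x_+\rangle=\langle x,P_*x\rangle+\|v-Lx\|^2_{R+B^\top P_*B}.\tag{5}$$
Let $A_*=A_0+BL$. Taking $v=Lx$ shows that $\|L\|\lesssim1$ and $A_*^\top P_*A_*\preceq P_*-I$. Hence
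$$\|A_0^j\|+\|A_*^j\|\lesssim\gamma^j$$
for some $\gamma\in[1/2,1)$ depending only on $\kappa$.

Let $x^*$, $v^*=Lx^*$ and $z^*$ be the trajectory of this feedback under the same noise. Define $q_t=v_t-v^*_t$ for $t\le T$, and $q_t=0$ afterwards. Up to time $T$,
$$x=x^*+Gq,\qquad z=z^*+Zq.$$

### A.2 Gaussian quadratic forms

If $Y$ is a centered Gaussian vector with covariance $C$, then with probability at least $1-2e^{-u}$,
$$\big|\|Y\|^2-\operatorname{tr}C\big|\le2\|C\|_{\rm HS}\sqrt u+2\|C\|u\tag{6}$$
(Laurent and Massart, 2000, Lemma 1).

Call $Y=\sum_sO_sw_s$ *regular* if the operators $O_s$ are deterministic and $\sum_s\|O_s\|^2\lesssim1$. Its covariance $C=\sum_sO_s\Sigma O_s^\top$ then satisfies
$$\|C\|\lesssim1,\qquad \|C\|_{\rm HS}\lesssim\|\sigma\|_2,\qquad \operatorname{tr}C\lesssim\|\sigma\|_1.$$
By Young's inequality, $\sum_t\omega_tx^0_t$ and $\sum_t\omega_tx^*_t$ are regular whenever $\|\omega\|_2\le1$.

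For $u\ge1$, (6) has two consequences, each holding with probability at least $1-4e^{-u}$:

- A regular vector in a space of dimension $D$ satisfies $\|Y\|^2\lesssim D+u$.
- By polarization, two regular vectors satisfy $|\langle Y,Y'\rangle-\mathbb E\langle Y,Y'\rangle|\lesssim\|\sigma\|_2u$.

### A.3 Regret and input error

**Lemma 1.** *For every $s$, $\mathbb E[\sum_{j\ge0}Z_j^\top z^*_{s+j}\mid\mathcal F_s]=0$. Moreover, every policy satisfies $\mathrm{Reg}_T\lesssim\mathbb E\|q\|^2+m$.*

*Proof.* Polarize (5). For pairs $(x,v)$ and $(x',Lx')$ with outputs $z$ and $z'$, this gives
$$\langle z,z'\rangle=\langle x,P_*x'\rangle-\langle x_+,P_*x'_+\rangle.$$
Apply this along two noiseless trajectories. The first is the response to an impulse $a$ from state zero, with outputs $Z_ja$. The second is the closed loop started at $x^*_s$, with outputs $\mathbb E[z^*_{s+j}\mid\mathcal F_s]$. The sum telescopes to zero, which proves the first claim.

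The expected cost of a policy minus that of $K_*$ equals
$$2\sum_{s\le T}\mathbb E\Big\langle\sum_{j\le T-s}Z_j^\top z^*_{s+j},\,q_s\Big\rangle+\mathbb E\sum_{t\le T}\|(Zq)_t\|^2.$$
By the first claim, the inner sum may be replaced by $-\sum_{j>T-s}Z_j^\top z^*_{s+j}$, which has $L^2$ norm $\lesssim\sqrt m\,\gamma^{T-s}$. So the first term is at most $c\sqrt{m\,\mathbb E\|q\|^2}$ in absolute value. The second term lies between $\alpha\mathbb E\|q\|^2$ and $c\,\mathbb E\|q\|^2$.

The difference therefore lies in $[-cm,\ c(\mathbb E\|q\|^2+m)]$. Use the upper bound for the learner and the lower bound for the benchmark. ∎

### A.4 Online least squares

For arbitrary sequences $(\phi_t,\tau_t)$ and every matrix $M$, one copy of the forecaster (2) satisfies
$$\sum_t\|p_t-\tau_t\|^2-\sum_t\|M\phi_t-\tau_t\|^2\le\|M\|_F^2+\sum_t\|\tau_t\|^2\,\phi_t^\top\Big(I+\sum_{s\le t}\phi_s\phi_s^\top\Big)^{-1}\phi_t.\tag{7}$$
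This is the bound of Vovk (2001) and Azoury and Warmuth (2001), summed over output coordinates. The last sum is at most $\max_t\|\tau_t\|^2\log\det(I+\sum_t\phi_t\phi_t^\top)$.

## B Proof of the upper bound

### B.1 Proof of Proposition 1

Let $\Omega=\mathcal H(XX^\top)-X\Pi X^\top$. Then
$$\Phi\Pi\Phi^\top=I-\Lambda^{-1/2}U^\top\Omega U\Lambda^{-1/2}\succeq I/2,$$
which gives the first two claims.

Let $\theta$ be a unit vector in the range of $\Pi-P$, and put $a=X\theta$. Since $\Phi\Pi\theta=0$, we have $U^\top a=0$. Therefore $a^\top\mathcal H(XX^\top)a\le2\rho\|a\|^2$, and so $\|\Pi X^\top a\|^2\le3\rho\|a\|^2$. Finally,
$$\|a\|^2=\langle\Pi X^\top a,\theta\rangle\le\sqrt{3\rho}\,\|a\|.\qquad∎$$

### B.2 Conventions and the good event

Put $\mathcal E=nb^2$ and $\varepsilon=h\sqrt{\rho/\mathcal E}$. Since $m\le\sqrt T\le\Gamma$, the choices (4) give
$$h\varepsilon^2\le1/c_4,\qquad h^5\Gamma\le\mathcal E\lesssim h^5\Gamma,\qquad T_0\lesssim h^5\Gamma.\tag{8}$$
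Playing $v=0$ has regret $\lesssim mT$ by Lemma 1. This proves Theorem 1 if $\Gamma\ge T$ or $T_0\ge T$. We now assume $\Gamma,T_0<T$, so that $h,b^2,\mathcal E\lesssim T$.

Call a quantity *negligible* if it is at most $c\gamma^h(T\|\sigma\|_1)^{p}$ for an absolute constant $p$. We choose $c_1$ so that the finitely many such bounds below are $\lesssim T^{-10}$. In particular, they are $\lesssim\varepsilon/h$. The implicit constants below do not depend on $c_4$, except where we use the upper bounds on $\mathcal E$ and $T_0$ in (8).

Let $k$ attain the minimum in (1). Let $V$ be the span of:

- the images under $A_0^j$, for $0\le j<h$, of the top $k$ eigenvectors of $\Sigma$;
- the columns of $G_j$ and of $C_x^\top Z_j$, for $j\le h$;
- the rows of $L$.

This subspace is deterministic, and $D=\dim V\lesssim h\Gamma$. Let $\Pi$ project onto $V$, and let $\Pi^\perp=I-\Pi$. Define
$$\Delta=G-\hat G,\qquad \zeta_s=\sum_{j=0}^hZ_j^\top z^*_{s+j},\qquad \Xi=\big(\langle\Pi^\perp x^0_s,\Pi^\perp x^0_t\rangle\big)_{s,t\le T}.$$
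Let $\hat G'$ be the analogue of $\hat G$ computed from the second sweep.

For a unit vector $a\in\mathbb R^m$ and $1\le j\le h$, there are deterministic weights $\omega$, supported on the first sweep, such that
$$\hat G_ja=\sum_t\omega_tx_t,\qquad \|\omega\|_2=\mathcal E^{-1/2},\qquad \Delta_ja=-\sum_t\omega_tx^0_t+\text{negligible}.\tag{9}$$
The negligible term is the response to impulses from earlier blocks. The same statements hold for $\hat G'$ and the second sweep.

**Lemma 2 (Good event).** *With probability at least $1-c/T^2$, the following hold for all $t\le T+h$, all $1\le j\le h$ and all epochs $i$.*

*(a) $\|v_t^*\|\le b/2$, $\ \|\zeta_t\|\lesssim b$, $\ \|\Pi x^0_t\|^2\lesssim h\Gamma$, and $\|x^0_t\|^2+\|x^*_t\|^2\lesssim h\|\sigma\|_1$.*

*(b) $\|\Xi-\mathbb E\Xi\|\lesssim\Gamma$.*

*(c) $\|\Pi(G_j-\hat G_j)\|+\|\Pi(G_j-\hat G'_j)\|\lesssim\varepsilon/h$.*

*(d) If $t>T_0$, then $\|\Delta_j^\top C_x^\top z_t^*\|^2\lesssim mh^2\|\sigma\|_2^2/\mathcal E$.*

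*(e) With $W_i=(T_i-2h^2,\min\{2T_i,T\}]$, every $\theta\in V$ satisfies*
$$\sum_{t\in W_i}\langle\theta,x_t^*\rangle^2\lesssim\sum_{t\in S_i}\langle\theta,x_t^*\rangle^2+\rho\|\theta\|^2.$$

*Proof.* (a) All the vectors involved are regular. Apply Section A.2 with $u=h$, and take $c_2$ large.

(b) For a unit vector $a\in\mathbb R^T$, we have $a^\top\Xi a=\|Y\|^2$ with $Y=\Pi^\perp\sum_ta_tx^0_t$ regular. By the choice of $V$, the norm $\|\Pi^\perp A_0^j\Sigma^{1/2}\|$ is $\lesssim\gamma^j\sqrt{\sigma_{k+1}}$ for $j<h$. It is $\lesssim\gamma^j$ for $j\ge h$. Young's inequality gives $\|\operatorname{Cov}Y\|\lesssim\sigma_{k+1}+\gamma^{2h}$.

Apply (6) with $u=4T$ on a $1/4$-net of the sphere with at most $9^T$ points. This gives
$$\|\Xi-\mathbb E\Xi\|\lesssim\|\sigma\|_2\sqrt T+T\sigma_{k+1}+1.$$

(c) By (9), $\sqrt{\mathcal E}\,\Pi\Delta_ja$ is a regular vector in $V$, up to a negligible term. Take $u=2m+h$ and a $1/2$-net of at most $5^m$ vectors $a$. Then $\|\Pi\Delta_j\|^2\lesssim(D+m+h)/\mathcal E\lesssim\rho/\mathcal E$. The second sweep is handled identically.

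(d) By (9), each of the $m$ coordinates is $\mathcal E^{-1/2}$ times an inner product of two regular vectors, up to a negligible term. The mean of this inner product is negligible, because $t$ is more than $h$ rounds after the first sweep. Its deviation is $\lesssim h\|\sigma\|_2$.

(e) For an interval $I$, let $\psi(\theta)=\sum_{t\in I}\langle\theta,x_t^*\rangle^2$ and $\bar\psi=\mathbb E\psi$. The Gaussian vector $(\langle\theta,x^*_t\rangle)_{t\in I}$ has covariance of norm $\lesssim\|\theta\|^2$ and trace $\bar\psi(\theta)$. So (6) gives
$$|\psi(\theta)-\bar\psi(\theta)|\le\tfrac14\big(\bar\psi(\theta)+cu\|\theta\|^2\big)$$
with probability at least $1-2e^{-u}$.

The expression in parentheses is a squared Euclidean norm on $V$. Take $u=3D+h$ and a $1/4$-net of the unit sphere of that norm. The inequality then holds on all of $V$, with $1/2$ in place of $1/4$.

If $\Sigma_*$ is the stationary covariance of $x^*$, then $\bar\psi(\theta)=|I|\langle\theta,\Sigma_*\theta\rangle+O(\|\theta\|^2)$. The claim follows because $|W_i|\le4|S_i|$ and $u\lesssim\rho$.

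A union bound over the polynomially many indices completes the proof. ∎

We work on this event until the last step of Section B.4. Since $\|v_t\|\le b$, the norms of $x_t$, $\hat G_j$, $\Phi$ and $\phi_t$ are bounded by a fixed polynomial in $T\|\sigma\|_1$.

### B.3 The features represent the optimal inputs

**Lemma 3.** *In every epoch $i$, the hypothesis of Proposition 1 holds. Moreover, if $\omega$ is supported on times in $[1,T]$ at distance more than $h$ from $S_i$, then*
$$\Big\|\Phi\Pi^\perp\sum_t\omega_tx_t\Big\|\le\sqrt\rho\,\|\omega\|_2.\tag{10}$$

*Proof.* Since $\Pi^\perp G_j=0$ for $j\le h$, the vectors $\Pi^\perp x_t$, $\Pi^\perp x_t^0$ and $\Pi^\perp x_t^*$ differ negligibly. Let $\tilde\Xi$ be the Gram matrix of the vectors $\Pi^\perp x_t$.

For any matrix, $\|M-\mathcal H(M)\|\le(2h+1)\max_{s,t}|M_{st}|$. Also $|\mathbb E\Xi_{st}|\lesssim\gamma^{|s-t|}\|\sigma\|_1$, so $\mathcal H(\mathbb E\Xi)$ is negligible. Part (b) of Lemma 2 therefore gives $\|\mathcal H(\tilde\Xi)\|\lesssim h\Gamma$.

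By (a), $\|\Pi x_t\|^2\lesssim h\Gamma+b^2\lesssim h\Gamma$. Hence $\|X\Pi X^\top-\mathcal H(X\Pi X^\top)\|\lesssim h^2\Gamma$. For large $c_3$, this norm and $\|\mathcal H(\tilde\Xi)\|$ are each at most $\rho/2$. Since $XX^\top$ is the sum of $X\Pi X^\top$ and a principal submatrix of $\tilde\Xi$, the first claim follows.

The vector $X\Pi^\perp\sum_t\omega_tx_t$ is the restriction of $\mathcal H(\tilde\Xi)\omega$ to $S_i$. Multiplying by $\Lambda^{-1/2}U^\top$ proves (10). ∎

**Lemma 4 (Comparator).** *For each epoch $i$ there is an $\mathcal F_{T_i}$-measurable matrix $M$ such that, on the good event, $\|M\|_F^2\lesssim m$ and*
$$\sum_{t\text{ in epoch }i}\|M\phi_t-v_t^*\|^2\lesssim m\rho+\varepsilon^2\|q\|^2.$$

*Proof.* Let $J=L\Psi\Phi$. Since $L=L\Pi$,
$$J=LP+L\Psi\Phi\Pi^\perp,\qquad J-L=-L(\Pi-P)+L\Psi\Phi\Pi^\perp.\tag{11}$$

**Responses to inputs.** The second sweep lies in $S_i$. Proposition 1 and (9) thus give $\|(\Pi-P)\hat G'_j\|\le\sqrt{3\rho/\mathcal E}$.

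The first sweep is at distance more than $h$ from $S_i$. So (10) gives $\|\Phi\Pi^\perp\Delta_j\|=\|\Phi\Pi^\perp\hat G_j\|\le\sqrt{\rho/\mathcal E}$ for $j\le h$.

Lags above $h$ contribute negligibly. Combining these bounds with (c) and (11),
$$\|(\Pi-P)G\|_1+\|(J-L)G\|_1+\|J\Delta\|_1\lesssim\varepsilon.\tag{12}$$

**The optimal trajectory.** Since $x^*=x-Gq$, Proposition 1 and (12) give
$$\sum_{s\in S_i}\|L(\Pi-P)x_s^*\|^2\lesssim m\rho+\varepsilon^2\|q\|^2.$$
Applying (e) to the $m$ rows of $L(\Pi-P)$ transfers this bound to $W_i$.

By (10), the matrix with columns $\Phi\Pi^\perp x_t^*$, $t\in W_i$, has operator norm $\lesssim\sqrt\rho$. Since $L\Psi$ has $m$ rows and bounded norm, (11) yields
$$\sum_{t\in W_i}\|(J-L)x_t^*\|^2\lesssim m\rho+\varepsilon^2\|q\|^2.\tag{13}$$

**Closing the loop.** The filter $F=(I-LG)^{-1}$ has coefficients $F_0=I$ and $F_j=LA_*^{j-1}B$. Let $F^{(h)}$ be its truncation to lags at most $h$, and set
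$$\Theta=I-F^{(h)}(I-J\hat G),\qquad N=\sum_{l=0}^{h-1}\Theta^lF^{(h)}.$$
We have $I-J\hat G=(I-LG)-(J-L)G+J\Delta$. By (12), $\|\Theta\|_1\le c\varepsilon\le1/2$ for large $c_4$. Thus $\|N\|_1\lesssim1$, the filter $N$ is supported on lags below $2h^2$, and $N(I-J\hat G)=I-\Theta^h$.

Take $M=(N_jL\Psi)_{j<2h^2}$, so that $M\phi_t=(NJy)_t$ and $\|M\|_F^2\lesssim m$. This definition also makes sense off the good event, and it uses only the system and the data up to time $T_i$.

From $y=x^*-\hat Gv^*+\Delta q$ we obtain
$$Jy=(I-J\hat G)v^*+(J-L)x^*+J\Delta q,$$
and therefore
$$NJy-v^*=-\Theta^hv^*+N\big[(J-L)x^*+J\Delta q\big].$$
The first term is negligible. Within the epoch, the second term involves the bracket only at times in $W_i$. The bounds (12) and (13) finish the proof. ∎

### B.4 Proof of Theorem 1

For $t\in(T_0,T]$, let $v'_t=M\phi_t$ with the matrix of the current epoch. Let $\bar v_t$ be the projection of $v'_t$ onto the ball of radius $b$. Put $\delta_t=v_t-\bar v_t$ on $(T_0,T]$ and $\delta_t=0$ elsewhere. Then $\delta_t$ is $\mathcal F_t$-measurable, and $\|\delta_t\|\le2b$ always.

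There are $\lesssim h$ epochs. By Lemma 4 and (a),
$$\mathcal A:=\sum_{T_0<t\le T}\|v'_t-v_t^*\|^2\lesssim hm\rho+h\varepsilon^2\|q\|^2,\qquad \|q-\delta\|^2\le\mathcal A+cT_0b^2.\tag{14}$$
Extend $z$ beyond time $T$ by $z=z^*+Zq$. This defines the last few targets in (3), which the algorithm never uses. We now bound $\langle g,\delta\rangle$ from both sides.

**Bounding the gradients.** For $s>T_0$, write
$$g_s=\zeta_s-r_s+\sum_{j=0}^h\hat Z_j^\top(Zq)_{s+j},\qquad r_s=\sum_{j=1}^h\Delta_j^\top C_x^\top z^*_{s+j}.\tag{15}$$
By (d), (8) and $T\|\sigma\|_2^2\le\Gamma^2$, we have $\|r_s\|^2\lesssim m\Gamma/T$.

The columns of $C_x^\top Z_l$ lie in $V$ for $l\le h$. So (c) gives
$$\sum_{j,l\ge0}\|(Z_j-\hat Z_j)^\top Z_l\|\lesssim\varepsilon,\tag{16}$$
where the terms with $j>h$ or $l>h$ sum to a negligible amount. Since $\|q_t\|\le2b$, it follows that $\|g_s\|\lesssim b$ and $\|\tau_s\|\lesssim b$.

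**Upper bound from online learning.** By construction, $\langle\tilde g_t,p_t-v_t\rangle\ge0$, and hence $\|v_t-\tau_t\|\le\|p_t-\tau_t\|$. Also,
$$\|v_t-\tau_t\|^2-\|v'_t-\tau_t\|^2=2\eta\langle\tilde g_t,v_t-v'_t\rangle-\|v_t-v'_t\|^2.$$
The features have dimension at most $2h^2D\lesssim h^3\Gamma$, so the log-determinant following (7) is $\lesssim h^4\Gamma$. Summing (7) over the $\lesssim h^2$ copies of the forecaster gives
$$2\eta\sum_{T_0<t\le T}\langle\tilde g_t,v_t-v'_t\rangle\le2\|q\|^2+2\mathcal A+cmh^7\Gamma.$$

Because $\bar v_t$ lies in the ball, $\langle o_t,\delta_t\rangle\ge0$, and so $\langle g_t,\delta_t\rangle\le\langle\tilde g_t,\delta_t\rangle$. If $v'_t\ne\bar v_t$, then $\|v'_t-v^*_t\|\ge b/2$. In all cases, therefore, $\|v'_t-\bar v_t\|\le2\|v'_t-v^*_t\|^2/b$. Together these give
$$\langle g,\delta\rangle\le\tfrac\alpha8\|q\|^2+c\mathcal A+cmh^7\Gamma.\tag{17}$$

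**Lower bound from curvature.** By (15) and (16),
$$\langle g,\delta\rangle\ge\langle\zeta,\delta\rangle-c\sqrt{m\Gamma}\,\|\delta\|+\langle Zq,Z\delta\rangle-c\varepsilon\|q\|\|\delta\|.$$
Furthermore,
$$\langle Zq,Z\delta\rangle\ge\tfrac12\|Zq\|^2-\tfrac12\|Z(q-\delta)\|^2\ge\tfrac\alpha2\|q\|^2-c\|q-\delta\|^2.$$
Using $\|\delta\|\le\|q\|+\|q-\delta\|$, we obtain
$$\langle g,\delta\rangle\ge\langle\zeta,\delta\rangle+\big(\tfrac{3\alpha}8-c\varepsilon\big)\|q\|^2-c\|q-\delta\|^2-cm\Gamma.\tag{18}$$

**Combining the bounds.** Insert (14) into (17) and (18). The resulting coefficient of $\|q\|^2$ is $\alpha/4-c\varepsilon-ch\varepsilon^2$, with $c$ independent of $c_4$. By (8), it is at least $\alpha/8$ for large $c_4$. Since $T_0b^2\lesssim mh^6\Gamma$, on the good event
$$\tfrac\alpha8\|q\|^2\le-\langle\zeta,\delta\rangle+cmh^7\Gamma.$$

By Lemma 1 and the measurability of $\delta_t$, the unconditional mean $\mathbb E\langle\zeta,\delta\rangle$ is negligible. Both $\langle\zeta,\delta\rangle$ and $\|q\|^2$ have $L^2$ norm $\lesssim Tb^2$. By Cauchy–Schwarz, the complement of the good event contributes $\lesssim b^2$ to either expectation.

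Hence $\mathbb E\|q\|^2\lesssim mh^7\Gamma$, and Lemma 1 proves the theorem. ∎

## C Proof of the lower bound

Notation in this appendix is local. All instances have $Q=I$, $R=I$ and $K_0=0$. Only the first input coordinate affects the state. The other coordinates only add cost, so we take $u_t$ to be scalar.

We use the standard two-point estimate behind Assouad's method. If $\epsilon$ is a uniform sign and the data have conditional laws $\mathbb P_\pm$, then
$$\mathbb E\operatorname{Var}(\epsilon\mid\text{data})\ge1-\mathbb E\big|\mathbb E[\epsilon\mid\text{data}]\big|=1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\ge1-\sqrt{\mathrm{KL}/2}.\tag{19}$$
When there are several independent signs, convexity allows $\mathrm{KL}$ to be the divergence caused by flipping $\epsilon$, averaged over all sign patterns.

### C.1 An unknown row of the dynamics

Consider states $(f,p)\in\mathbb R^N\times\mathbb R$, where $f_2,f_3,\dots$ are i.i.d. Gaussian noise vectors and
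$$p_{t+1}=\langle\theta,f_t\rangle-u_t+e_t\tag{20}$$
with independent Gaussian noise $e_t$. Here $A^2=0$, so the stability condition holds whenever $\|\theta\|^2\le2$.

Completing the square in $u_t^2+(\langle\theta,f_t\rangle-u_t)^2$ gives
$$\mathrm{Reg}_T\ge2\sum_{t=2}^{T-1}\mathbb E\big(u_t-\tfrac12\langle\theta,f_t\rangle\big)^2.\tag{21}$$
At time $t$, the learner has seen $f_2,\dots,f_t$ and the labels $\langle\theta,f_s\rangle+e_s$ for $s<t$.

Let $k$ be the largest integer with $k\le T\sigma_{k+1}$. By maximality,
$$\min_{j\ge0}(j+T\sigma_{j+1})\le k+1+T\sigma_{k+2}\le2(k+1).\tag{22}$$
If $k\ge1$, take $f_t\sim\mathcal N(0,\sigma_{k+1}I_k)$ and $\operatorname{Var}e_t=1$. This respects the envelope. Draw $\theta_i=a\epsilon_i$ with independent uniform signs and $a^2=1/(4T\sigma_{k+1})$, so that $\|\theta\|^2\le1/4$.

Flipping one sign causes divergence at most $2Ta^2\sigma_{k+1}=1/2$. By (19) and the independence of $f_t$ from the past, the expected posterior variance of $\langle\theta,f_t\rangle$ is at least $k\sigma_{k+1}a^2/2=k/(8T)$. Now (21) yields
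$$\mathfrak R_T(\sigma)\ge k/48.\tag{23}$$

For the other term of (1), set
$$\mu=\tfrac1{20}\min\{1,\|\sigma\|_2/\sqrt T\},\qquad \lambda=10^{-4}\mu.$$
Let $j_0\ge2$ be the first index with $\sigma_{j_0}\le\lambda$, and let $H_1^2=\sum_{j<j_0}\sigma_j^2$. We show that $\mathfrak R_T(\sigma)$ is at least an absolute constant times $T\mu$, in two cases.

### C.2 An unknown actuator: $H_1^2\ge\|\sigma\|_2^2/2$

This is an anisotropic version of the exploration lower bounds of Cassel et al. (2020) and Simchowitz and Foster (2020).

In dimension $j_0-1$, take $A=I/2$, $\Sigma=\operatorname{diag}(\sigma_i)$ and $B=\theta$, where $\theta_i=a\sqrt{\sigma_i}\,\epsilon_i$ with independent uniform signs. Choose $a$ so that
$$\chi:=\theta^\top\Sigma\theta=a^2H_1^2=10^{-4}\lambda.$$
Then $\|\theta\|^2\le a^2H_1^2/\lambda=10^{-4}$.

We have $x_t=x_t^0+\theta\bar u_t$, where $\bar u_t=\sum_{j\ge1}2^{1-j}u_{t-j}$ and $\|\bar u\|\le2\|u\|$. Expanding the expected cost gives
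$$V_0+\mathcal L+\|\theta\|^2\,\mathbb E\sum_{t\le T}\bar u_t^2,\qquad \mathcal L=\sum_{t\le T}\mathbb E\big(u_t+\beta_t\langle\theta,x_t^0\rangle\big)^2.$$
Here $V_0$ does not depend on the policy, and $\beta_t=\sum_{j=1}^{T-t}2^{1-2j}$ lies in $[1/2,2/3]$ for $t<T$.

Note that $\beta_t^2\,\mathbb E\langle\theta,x_t^0\rangle^2\le\chi$. Comparing with the informed policy $u_t=-\beta_t\langle\theta,x^0_t\rangle$, we get
$$\mathrm{Reg}_T\ge\mathcal L-4\cdot10^{-4}\,T\chi,\qquad \mathbb E\|u\|^2\le2\mathcal L+2T\chi.\tag{24}$$

Average over the signs from now on. We claim that $\mathcal L\ge T\chi/640$, and in proving this we may assume $\mathcal L\le T\chi$. Flipping one sign then causes average divergence at most
$$2a^2\,\mathbb E\|u\|^2\le8T\chi^2/H_1^2\le1/2.$$
By (19), the posterior variance $V_{t,i}\in[0,1]$ of $\epsilon_i$ at time $t$ has mean at least $1/2$.

The likelihood factorizes over state coordinates, so the signs are independent under the posterior. Also $\langle\theta,x_t^0\rangle=\langle\theta,x_t\rangle-\|\theta\|^2\bar u_t$, and the last term is known to the learner. Hence
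$$\mathcal L\ge\frac14\sum_{t=2}^{T-1}\sum_ia^2\sigma_i\,\mathbb E[x_{t,i}^2V_{t,i}].$$
The fresh noise in $x_{t,i}$ ensures that $\mathbb P(x_{t,i}^2<\sigma_i/16)\le1/5$. Therefore
$$\mathbb E[x_{t,i}^2V_{t,i}]\ge\frac{\sigma_i}{16}\Big(\frac12-\frac15\Big).$$
Since $T-2\ge T/3$, the claim follows. By (24), the average regret is at least $10^{-3}T\chi=10^{-11}T\mu$.

### C.3 A hidden direction: $H_1^2<\|\sigma\|_2^2/2$

We place a signal below the level at which its direction can be used for prediction. For a flat background, this level has the scale of the spiked-covariance transition of Baik et al. (2005).

**The instance.** Choose $N$ so that $\Sigma_0=\operatorname{diag}(\sigma_{j_0+1},\dots,\sigma_{j_0+N})$ is invertible and
$$H_0^2:=\operatorname{tr}\Sigma_0^2\ge\|\sigma\|_2^2/4.$$
This is possible because $\sigma_{j_0}^2\le\lambda^2<\|\sigma\|_2^2/8$. Use the system (20) with independent noises
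$$f_t=s_t\theta+\xi_t,\qquad s_t\sim\mathcal N(0,\mu),\quad \xi_t\sim\mathcal N(0,\Sigma_0),\quad e_t\sim\mathcal N(0,\sigma_{j_0}).$$

The noise covariance is a rank-one perturbation of $\operatorname{diag}(\sigma_{j_0},\dots,\sigma_{j_0+N})$. If $\|\theta\|^2\le2$, its top eigenvalue is at most $\lambda+2\mu\le1$. By interlacing, its $j$th eigenvalue for $j\ge2$ is at most $\sigma_{j_0+j-2}\le\sigma_j$. Every such $\theta$ therefore gives a system satisfying Assumption 1.

Draw $\theta\sim\mathcal N(0,C_0)$ with $C_0=\Sigma_0^2/H_0^2$. We will discard inadmissible values of $\theta$ at the end.

**The sign of the signal is unpredictable.** At time $t$, reveal to the learner all earlier $s_r$, as well as $|s_t|$. Given the earlier signals, features and labels, the posterior of $\theta$ is $\mathcal N(\hat\theta,C)$, where
$$C^{-1}=C_0^{-1}+\mathcal I,\qquad \mathcal I=\sum_{2\le r<t}\big(s_r^2\Sigma_0^{-1}+f_rf_r^\top/\sigma_{j_0}\big).$$
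Since $\mathbb Ef_rf_r^\top=\Sigma_0+\mu C_0\preceq2\mu I$ and $\Sigma_0\preceq\sigma_{j_0}I$, we have $\mathbb E\mathcal I\preceq3T\mu\,\Sigma_0^{-1}$.

The law of total covariance gives $\mathbb E\hat\theta\hat\theta^\top=C_0-\mathbb EC\preceq C_0(\mathbb E\mathcal I)C_0$. Consequently,
$$\mathbb E\,\hat\theta^\top\Sigma_0^{-1}\hat\theta\le3T\mu\operatorname{tr}(C_0^2\Sigma_0^{-2})=3T\mu/H_0^2.$$

Given the past and $s_t$, the new feature has law $\mathcal N(s_t\hat\theta,\Sigma_0+s_t^2C)$. The divergence between the two signs of $s_t$ is thus at most $2s_t^2\,\hat\theta^\top\Sigma_0^{-1}\hat\theta$. Its mean is at most $6T\mu^2/H_0^2\le0.06$. By Pinsker's and Jensen's inequalities,
$$\mathbb P(u_ts_t\le0)\ge\tfrac12\big(1-\sqrt{0.03}\big)\ge0.41.$$

**A wrong sign is costly.** We exclude three events:

- $\mathbb P(|s_t|<\sqrt\mu/4)\le0.2$.
- $\mathbb P(|\langle\theta,\xi_t\rangle|>\sqrt\mu/16)\le256\lambda/\mu\le0.03$, by Chebyshev's inequality.
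- $\mathbb P(\|\theta\|^2\notin[1/2,2])\le0.01$, because $\|\theta\|^2$ has mean $1$ and variance $2\operatorname{tr}C_0^2\le8\lambda^2$.

With probability at least $0.1$, we have $u_ts_t\le0$ and none of these events occurs. In that case the system is admissible. Moreover,
$$\langle\theta,f_t\rangle=\|\theta\|^2s_t+\langle\theta,\xi_t\rangle$$
has the sign of $s_t$ and magnitude at least $\sqrt\mu/16$. By (21),
$$\mathbb E_\theta\big[\mathbf 1\{\|\theta\|^2\le2\}\,\mathrm{Reg}_T\big]\ge0.2\,(T-2)\,\mu/1024.$$
Some admissible system therefore has at least this regret.

### C.4 Proof of Theorem 2

Sections C.2 and C.3 show that $\mathfrak R_T(\sigma)$ is at least an absolute constant times $\min\{T,\|\sigma\|_2\sqrt T\}$, and this minimum is at least $1$. Together with (22) and (23), it follows that $\mathfrak R_T(\sigma)$ is at least an absolute constant times
$$\min\{T,\|\sigma\|_2\sqrt T\}+\min_{j\ge0}(j+T\sigma_{j+1})\ \ge\ \min\{T,\Gamma_T(\sigma)\}.\qquad∎$$
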